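\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\co}{{\mathbb C}}
\newcommand{\re}{{\mathbb R}}
\newcommand{\ba}{{\boldsymbol{a}}}
\newcommand{\bb}{{\boldsymbol{b}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\theoremstyle{plain}
\newtheorem*{problemEE}{Problem EE}

\title{Elliptic polytopes: short proofs of the bounds\\ on local maxima and on the approximation factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of deciding whether an ellipse lies in the convex hull of finitely many ellipses with the same centre, and give short proofs of two principal results of Mejstrik and Protasov about it. The first says that a positive semidefinite quadratic form of rank two can have exponentially many local maxima with different values on a polytope in~$\re^N$, $N\ge 2$, with fewer than $2N$ facets. We derive this from one telescoping identity and obtain $2^{N-1}$ strict maxima in place of~$2^{N-2}$. The same count holds for a centrally symmetric polytope with at most $4N-2$ facets. The second says that the complex polytope method, with the conjugate vertices included, has approximation factor~$1/2$, which is sharp in dimensions $d\ge 2$. This takes a few lines, by a classical argument on complexifications of norms.
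\medskip

\begin{flushright}
\textbf{AMS 2020} {\em Mathematical Subject Classification: 52A21, 52B12, 90C26}
\end{flushright}
\end{abstract}

\section{Introduction}

An \emph{elliptic polytope} is the convex hull of finitely many ellipses in~$\re^d$ centred at the origin; an ellipse may degenerate to a segment. Mejstrik and Protasov~\cite{MP} use these sets as unit balls of invariant norms, in order to build Lyapunov functions and to compute the joint spectral radius. Their algorithms discard redundant ellipses at every step, and so depend on an inclusion test. Two theorems of~\cite{MP} describe what limits such a test, and our purpose is to prove both more simply.

\subsection{The statement of the problem}

\begin{problemEE}
Given ellipses $E_0,\ldots,E_N\subset\re^d$ centred at the origin, determine whether $E_0$ is a subset of $P={\rm co}\,\{E_1,\ldots,E_N\}$.
\end{problemEE}

Let $\ba_k,\bb_k$ be conjugate radii of~$E_k$. By comparison of support functions, $E_0\subset P$ exactly when the value of the problem
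\begin{equation}\label{eq.opt}
\left\{
\begin{aligned}
&(\bx,\ba_0)^2+(\bx,\bb_0)^2\ \to\ \max,\\
&(\bx,\ba_k)^2+(\bx,\bb_k)^2\ \le\ 1,\qquad k=1,\ldots,N,
\end{aligned}
\right.
\end{equation}
is at most one. The two results in question are the following.

\smallskip
\noindent\emph{Local maxima} \cite[Theorem~3.4]{MP}. For every $N\ge2$, some positive semidefinite quadratic form of rank two has at least $2^{N-2}$ local maxima with different values on some polyhedron in~$\re^N$ with fewer than $2N$ facets.

\smallskip
\noindent\emph{The approximation factor} \cite[Theorems~6.2 and~6.3]{MP}. The membership test in the self-conjugate balanced complex polytope associated with~$P$ solves Problem~EE with the factor~$1/2$, and this constant cannot be raised. The definitions are recalled in Section~\ref{sec.prelim}.

\subsection{Earlier approaches}

The proof of the first result in~\cite{MP} starts from the lifting of a regular $2^n$-gon by successive reflections, due to Ben-Tal and Nemirovski~\cite{BTN}. Each reflection is then perturbed, by means of a genericity lemma, to separate the values of the form.

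We use instead a cube of Klee and Minty~\cite{KM}, whose vertices project onto a parabola. Both objects have a history. G\"artner, Helbling, Ota and Takahashi~\cite{GHOT} showed, by computing all edge directions, that a Klee--Minty cube has a planar projection which preserves every vertex. Pardalos and Vavasis~\cite{PV} used a linear function minus a square, nonnegative on a polytope, in their NP-hardness proof. The interpolation of $x^2$ by iterated tent maps appears in Yarotsky~\cite{Y}, and its polyhedral form in Beach, Hildebrand and Huchette~\cite{BHH}. The closest work is that of Bach, Disser, Huiberts and Mosis~\cite{BDHM}. For even~$d$ they construct, by deformed products, a polytope with $2d$ facets whose $2^d$ vertices project onto a parabola. They also note that the quadratic function defining the parabola decreases initially along the chords. Thus the parabola is not our idea. Our simplification is identity~\eqref{eq.id} below. It puts the vertices on the parabola and also gives their local maximality, so that neither the edges nor the projected polygon need be described.

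Balanced complex polytopes were applied to the joint spectral radius by Guglielmi, Wirth and Zennaro~\cite{GWZ}. In~\cite{MP} the factor $1/2$ is obtained by separating a point from such a polytope and running a chain of quadratic estimates with a case distinction. We observe that the result is a geometric form of a classical fact: a conjugation-invariant complex norm that extends a real one lies between the Taylor norm $\sup_t\|\ba\cos t+\bb\sin t\|$ of $\ba+i\bb$ and twice that norm; see Mu\~noz, Sarantopoulos and Tonge~\cite{MST}. Our proof is the usual argument for this fact, written out for unit balls. Our example for sharpness is a polygonal version of the one in~\cite{MP}, and their trigonometric summation becomes the evaluation of one linear functional.

\subsection{The main results and the structure of the paper}

Section~\ref{sec.prelim} fixes the notation. In Section~\ref{sec.maxima} we prove the theorem on local maxima, with twice as many maxima, all of them strict (Theorem~\ref{th.max}). Like the polyhedron in~\cite{MP}, our polytope is not centrally symmetric, whereas the feasible set of~\eqref{eq.opt} is. Corollary~\ref{c.sym} therefore transfers the bound to problem~\eqref{eq.opt} itself, with degenerate ellipses $E_1,\ldots,E_N$. In Section~\ref{sec.factor} we prove that the factor is~$1/2$ (Theorem~\ref{th.half}) and that it is sharp for $d\ge 2$ (Theorem~\ref{th.sharp}). The two sections are independent, and none of the works cited above is needed in the proofs.

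\section{Preliminary facts and notation}\label{sec.prelim}

Bold letters stand for vectors, and $\|\bx\|=\max_k|x_k|$. A vector $\bv=\ba+i\bb\in\co^d$, with $\ba,\bb$ real, defines the ellipse
$$
E(\bv)\ =\ \{\ba\cos t+\bb\sin t \mid t\in\re\}\ =\ \{{\rm Re}\,(e^{-it}\bv)\mid t\in\re\}.
$$
Given $\bv_k=\ba_k+i\bb_k$, $k=0,\ldots,N$, we write $E_k=E(\bv_k)$ and $P={\rm co}\,\{E_1,\ldots,E_N\}$. The associated \emph{self-conjugate balanced complex polytope} is
$$
G\ =\ \Bigl\{\,\sum_{k=1}^N (z_k\bv_k+w_k\bar\bv_k)\ \Bigm|\ z_k,w_k\in\co,\ \ \sum_{k=1}^N(|z_k|+|w_k|)\le1\Bigr\}.
$$
It is convex and is preserved by multiplication by complex numbers of modulus one. The \emph{complex polytope method} tests whether a multiple of~$\bv_0$ belongs to~$G$; this membership problem is called EE* in~\cite{MP}.

\begin{defi}[\cite{MP}]
A method has approximation factor $q\in[0,1]$ for Problem~EE if, on every input, it returns a true statement among the two: $qE_0\subset P$; \ $E_0\not\subset P$.
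\end{defi}

\section{The number of local maxima}\label{sec.maxima}

\subsection{A polytope with few facets}

\begin{thm}\label{th.max}
For every $N\ge2$ there are a polytope in~$\re^N$ with at most $2N-1$ facets and a positive semidefinite quadratic form of rank two that has at least $2^{N-1}$ strict local maxima on this polytope, with pairwise different values.
\end{thm}

\begin{proof}
Put $n=N-1$, $m_k=2^k-1$ and $x_0=0$. Let $Q\subset\re^n$ be defined by the $2n$ inequalities
$$
p_k:=x_k-x_{k-1}\ \ge\ 0,\qquad r_k:=m_k-x_k-x_{k-1}\ \ge\ 0,\qquad k=1,\ldots,n.
$$
It is bounded, since $0\le x_1\le\cdots\le x_n\le m_n$. We have $p_kr_k=m_kp_k-(x_k^2-x_{k-1}^2)$. Hence, with the linear form $\ell(\bx)=\sum_k m_kp_k$,
\begin{equation}\label{eq.id}
\sum_{k=1}^n p_kr_k\ =\ \ell(\bx)-x_n^2 .
\end{equation}
Take $c\ge1$ so large that $\ell^2$ is $(c-1)$-Lipschitz on~$Q$, and set
\begin{equation}\label{eq.f}
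f(\bx)\ =\ \bigl(\ell(\bx)-c\bigr)^2+2c\,x_n^2\ =\ c^2+\ell(\bx)^2-2c\sum_{k=1}^n p_kr_k .
\end{equation}

\emph{The points.} For each of the $2^n$ integers $j\in[0,m_n]$, define $\bu$ by
$$
u_n=j,\qquad u_{k-1}=\min\{u_k,\ m_k-u_k\}.
$$
As $m_k=2m_{k-1}+1$, each $u_k$ is an integer in $[0,m_k]$; in particular, $u_0=0$. At~$\bu$ one of the factors $p_k,r_k$ vanishes; call that factor~$s_k$. The other equals $|m_k-2u_k|\ge1$, because $m_k$ is odd. So $\bu\in Q$, and \eqref{eq.id}, \eqref{eq.f} give $\ell(\bu)=j^2$ and $f(\bu)=c^2+j^4$. These values are all different.

\emph{Local maximality.} Let $\bx\in Q$ be so close to~$\bu$ that the other factors are still at least~$1/2$. Since $s_k=\pm(x_k-u_k)-(x_{k-1}-u_{k-1})$ is nonnegative, we have $|x_k-u_k|\le s_k+|x_{k-1}-u_{k-1}|$. Thus $\|\bx-\bu\|\le\sum_k s_k\le2\sum_k p_kr_k$, and by~\eqref{eq.f},
\begin{equation}\label{eq.loc}
f(\bx)-f(\bu)\ \le\ (c-1)\|\bx-\bu\|-c\,\|\bx-\bu\|\ =\ -\|\bx-\bu\| .
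\end{equation}

\emph{Homogenisation.} The pyramid $\{(t\bx,t)\mid \bx\in Q,\ 0\le t\le1\}\subset\re^N$ has at most $2n+1=2N-1$ facets. The form
\begin{equation}\label{eq.F}
F(\by,t)\ =\ \bigl(\ell(\by)-ct\bigr)^2+2c\,y_n^2
\end{equation}
is positive semidefinite of rank two, and $F(t\bx,t)=t^2f(\bx)$. By~\eqref{eq.loc} and $f(\bu)>0$, each point $(\bu,1)$ is a strict local maximum of~$F$ on the pyramid, with the value $c^2+j^4$.
\end{proof}

\begin{rmk}
One may take $c=8^N$, so that all the data are integers with $O(N)$ digits. Indeed, $\ell(\bx)=m_nx_n-\sum_{k<n}2^kx_k$ is $2^{n+1}$-Lipschitz, and $0\le\ell\le m_nx_n<4^n$ on~$Q$. So $\ell^2$ is $(4\cdot8^n)$-Lipschitz there.
\end{rmk}

\subsection{The centrally symmetric case}

The following supplement is not needed for the theorems of~\cite{MP}.

\begin{cor}\label{c.sym}
For every $d\ge2$ there is an instance of problem~\eqref{eq.opt} in~$\re^d$, with $N=2d-1$ and $\bb_1=\cdots=\bb_N=0$, whose feasible set is a centrally symmetric polytope and which has at least $2^{d-1}$ strict local maxima with pairwise different values.
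\end{cor}

\begin{proof}
Keep the notation of the last proof, with $n=d-1$, and put $M=2^n$. Let $g_1,\ldots,g_{2n}$ be the linear forms $y_k-y_{k-1}$ and $m_kt-y_k-y_{k-1}$, where $y_0=0$. The $2d-1$ constraints
$$
|t|\le1,\qquad |g_i(\by,t)-Mt|\le M,\quad i=1,\ldots,2n,
$$
have the required form. They define a bounded set~$S$ that does not depend on~$c$. Since $p_k+r_k\le m_k<M$ on~$Q$, the face $t=1$ of~$S$ is $Q\times\{1\}$. Each $\bu$ is a vertex of~$Q$, being the only solution of $s_1=\cdots=s_n=0$. So $(\bu,1)$ is a vertex of~$S$.

Consider the derivatives of the form~\eqref{eq.F} along the edges leaving this vertex. For an edge in the face $t=1$ the derivative is negative by~\eqref{eq.loc}. Any other edge has a direction $(\bh,-1)$, and the derivative is
$$
2\bigl(\ell(\bu)-c\bigr)\bigl(\ell(\bh)+c\bigr)+4c\,u_nh_n\ =\ -2c^2+O(c).
$$
For large~$c$ all these finitely many derivatives are negative. The edges generate the tangent cone of~$S$ at the vertex, so every $(\bu,1)$ is a strict local maximum of $F$ on~$S$. The values are again $c^2+j^4$.
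\end{proof}

\section{The complex polytope method}\label{sec.factor}

\begin{thm}\label{th.half}
For arbitrary $\bv_0,\ldots,\bv_N\in\co^d$, if $\frac12\bv_0\in G$, then $\frac12E_0\subset P$, and if $\frac12\bv_0\notin G$, then $E_0\not\subset P$. Thus one membership test in~$G$ solves Problem~EE with the factor~$1/2$.
\end{thm}

\begin{proof}
The real parts of $z\bv_k$ and $z\bar\bv_k$ lie in $|z|E_k$, and $P$ is convex and contains~$0$. So ${\rm Re}\,G\subset P$. If $\frac12\bv_0\in G$, then $\frac12e^{-it}\bv_0\in G$ for all~$t$, and taking real parts gives $\frac12E_0\subset P$.

For $k\ge 1$, every point of~$E_k$ has the form $\frac12e^{-it}\bv_k+\frac12e^{it}\bar\bv_k\in G$. So $P\subset G$. If $E_0\subset P$, then $\ba_0,\bb_0\in G$, and therefore $\frac12\bv_0=\frac12\ba_0+\frac12\,i\bb_0\in G$.
\end{proof}

No larger constant can replace~$1/2$.

\begin{thm}\label{th.sharp}
For every $d\ge2$ and $q>\frac12$ there are $N$ and $\bv_0,\ldots,\bv_N\in\co^d$ such that $E_0\subset P$ but $q\bv_0\notin G$.
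\end{thm}

\begin{proof}
We use only the first two coordinates. Choose $N\ge2$ so that $\rho=\cos\frac{\pi}{2N}$ satisfies $2q\rho>1$, and let
$$
\bv_0=\rho\,(1,i)^T,\qquad \bv_k=\bar\bv_k=\Bigl(\cos\frac{k\pi}{N},\ \sin\frac{k\pi}{N}\Bigr)^T,\quad k=1,\ldots,N.
$$
Then $P$ is a regular $2N$-gon and $E_0$ is its inscribed circle. The functional $\varphi(\bz)=z_1-iz_2$ has modulus one at $\bv_1,\ldots,\bv_N$, so $|\varphi|\le1$ on~$G$. But $\varphi(q\bv_0)=2q\rho>1$.
\end{proof}

\begin{rmk}
Even the exact value of $t_0=\max\{t\mid t\bv_0\in G\}$ does not yield a better factor. In the example, $\frac12\le t_0<q$. The vector $\bv_0'=\bv_1/t_0$ gives the same value~$t_0$, because $\bv_1\in G$ and $|\varphi(\bv_1)|=1$. Yet $E(\bv_0)\subset P$, while $qE(\bv_0')$ leaves the unit disc and hence~$P$. So the two inputs require opposite answers.
\end{rmk}

\begin{rmk}
Theorem~\ref{th.sharp} does not depend on degenerate ellipses. For $k\ge 1$, replace $\bv_k$ by $\bv_k+i\varepsilon\bv_k^{\perp}$, where $\bv_k^\perp$ is $\bv_k$ turned through a right angle and $0<\varepsilon<2q\rho-1$. Then $P$ can only grow, and $|\varphi|\le1+\varepsilon<2q\rho$ on the new polytope~$G$.
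\end{rmk}

\end{document}
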